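# A SHORT PROOF OF KIM'S THEOREM ON THE METRICALLY TRIMMED MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metrically trimmed mean discards the fraction $\alpha\in(0,1)$ of a sample lying farthest from the median and averages the rest. Kim (1992) found its influence curve and proved its asymptotic normality by von Mises calculus. We obtain both results from one elementary calculation. It rests on an exact rule that locates the mass trimmed on the left by comparing three ordinary quantiles. The distribution function is assumed to be continuous, and differentiable at the median and the two trimming points, with positive derivative at the median and at one or both trimming points. No functional differentiability theorem or empirical process theory is used.

*Key words and phrases.* Asymptotic normality, influence curve, metrically trimmed mean, random trimming, sample quantiles.

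## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with distribution function $F$, and fix $0<\alpha<1$. Deleting the $[\alpha n]$ observations farthest from the sample median and averaging the others gives the metrically trimmed mean $\tilde X_\alpha$. Its influence curve and normal limit are the content of Kim (1992), Proposition 3.1. General results on randomly trimmed means are due to Shorack (1974) and, by empirical process methods, to Chen and Giné (2004).

The awkward quantity in this problem is the trimming radius, which is a quantile of distances measured from a random center. We never expand it. The retained observations form a block of consecutive order statistics whose size $k$ is known, so the only question is where the block begins. Ties apart, at least $j$ observations are deleted on the left exactly when the midpoint of $X_{(j)}$ and $X_{(j+k)}$ lies below the median. This condition involves only order statistics of nonrandom rank. The usual argument for a sample quantile, applied twice, therefore proves the theorem.

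Section 2 gives the definitions and the midpoint rule. Section 3 states and proves the theorem. Section 4 compares the proof with earlier ones and records what it borrows.

## 2. Definitions and the midpoint rule

Put $\beta=1-\alpha$. We use the same letter for a distribution function and its measure. For every real $s$, let $G^{-1}(s)=\inf\{y:G(y)\ge s\}\in[-\infty,\infty]$, so that

$$
G^{-1}(s)\le y\iff s\le G(y). \tag{2.1}
$$

Let $I(G)$ be the shortest closed interval centered at $G^{-1}(1/2)$ with $G$-mass at least $\beta$, and define

$$
T(G)=\beta^{-1}\int_{I(G)}y\,dG(y).
$$

If $F_n$ is the empirical distribution function and $F_n^{-1}(1/2)$ is taken as the sample median, Kim's estimator is

$$
\tilde X_\alpha=\frac{n\beta}{n-[\alpha n]}\,T(F_n)=\bigl(1+O(1/n)\bigr)T(F_n). \tag{2.2}
$$

**LEMMA 2.1 (Midpoint rule).** *Let $G$ put mass $\gamma$ on $[A,B]$ and mass $p$ on $(-\infty,A)$. Then, for every real $s$,*

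$$
s\le p\iff G^{-1}(s)+G^{-1}(s+\gamma)\le A+B.
$$

PROOF. We have $G(A-)=p$ and $G(B)=p+\gamma$. By (2.1), $s\le p$ gives $G^{-1}(s)\le A$ and $G^{-1}(s+\gamma)\le B$, while $s>p$ gives $G^{-1}(s)\ge A$ and $G^{-1}(s+\gamma)>B$. □

## 3. Influence curve and limit distribution

Write $\xi=F^{-1}(1/2)$ and $I(F)=[a,b]=[\xi-\lambda,\xi+\lambda]$. We assume the following.

**(A)** $F$ is continuous and has derivatives $f(a)$, $f(\xi)$, $f(b)$ at $a$, $\xi$, $b$, with $f(\xi)>0$ and $f(a)+f(b)>0$.

In particular, $F(\xi)=1/2$ and $F(b)-F(a)=\beta$. Kim's assumptions imply (A); see Remark 1. His constants are

$$
C_1=\frac{af(a)+bf(b)}{f(a)+f(b)},\qquad
C_2=\frac{(b-a)f(a)f(b)}{f(\xi)\,(f(a)+f(b))},\qquad
C_3=\alpha C_1+\int_a^b y\,dF(y).
$$

**PROPOSITION 3.1.** *Let $0<\alpha<1$ and assume* (A). *For $x\notin\{a,\xi,b\}$, the influence curve*

$$
\mathrm{IC}(x)=\lim_{t\downarrow0}\frac{T((1-t)F+t\delta_x)-T(F)}{t}
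$$

*exists and is given by*

$$
\beta\,\mathrm{IC}(x)=(x-C_1)1\{a<x<b\}+C_2\operatorname{sgn}(x-\xi)+C_1-C_3. \tag{3.1}
$$

*Furthermore,*

$$
T(F_n)-T(F)=\frac1n\sum_{i=1}^n\mathrm{IC}(X_i)+o_P(n^{-1/2}), \tag{3.2}
$$

*and both $\sqrt n\,(T(F_n)-T(F))$ and $\sqrt n\,(\tilde X_\alpha-T(F))$ converge in law to $N(0,E[\mathrm{IC}(X_1)^2])$.*

On the four intervals cut out by $a$, $\xi$ and $b$, (3.1) gives the four lines of Kim's formula. The proof uses a form of a lemma of Ghosh (1971).

**LEMMA 3.2.** *Let $W_n$ converge in law to a real random variable $W$, and let $V_n$ take values in $[-\infty,\infty]$. Suppose that for each fixed real $u$ there is a sequence $R_n=o_P(1)$ such that $V_n\le u\iff W_n+R_n\le u$. Then $V_n=W_n+o_P(1)$.*

PROOF. If $u$ and $v$ are not atoms of $W$, Slutsky's theorem gives $\Pr(V_n\le u,\,W_n\le v)\to\Pr(W\le u,\,W\le v)$. Hence $(V_n,W_n)\to(W,W)$ in law, and the difference of the coordinates tends to $0$. □

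PROOF OF PROPOSITION 3.1. We treat two cases together:

- *sampling*, where $G=F_n$ and $t=n^{-1/2}$;
- *contamination*, where $G=(1-t)F+t\delta_x$ with $x\notin\{a,\xi,b\}$, and $t\downarrow0$ along any sequence.

In the second case nothing is random, and $o_P$ means $o$. Put $D=G-F$, $Q=G^{-1}$, $m=Q(1/2)$ and $[A,B]=I(G)$. Let $p$ and $\gamma$ be as in Lemma 2.1.

(i) *Preliminaries.* In both cases $D(y)=o_P(1)$ for each $y$, and $(D(a),D(\xi),D(b))/t$ converges in law. Under sampling this is the central limit theorem, and under contamination the vector is constant. Also, for $z\in\{a,\xi,b\}$ and each fixed $u$,

$$
G(z+tu)=G(z)+f(z)tu+o_P(t). \tag{3.3}
$$

Indeed, under sampling $D(z+tu)-D(z)$ has mean $0$ and variance at most $t^2|F(z+tu)-F(z)|=o(t^2)$. Under contamination it eventually equals $-t(F(z+tu)-F(z))=o(t)$.

Next,

$$
A=a+o_P(1),\qquad B=b+o_P(1),\qquad \gamma=\beta+o_P(t). \tag{3.4}
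$$

To see this, note that $F(\xi-\varepsilon)<1/2<F(\xi+\varepsilon)$ for all $\varepsilon>0$, so $m=\xi+o_P(1)$. By comparison with fixed intervals, $G([m-r,m+r])\to F(\xi+r)-F(\xi-r)$ in probability for each $r>0$. Since $f(a)+f(b)>0$, this limit is below $\beta$ for $r<\lambda$ and above $\beta$ for $r>\lambda$. The first two assertions follow. By minimality of $I(G)$, we have $0\le\gamma-\beta\le G(\{A,B\})$. This bound is almost surely at most $2/n$ under sampling, and is eventually $0$ under contamination.

(ii) *Quantiles.* Let $z\in\{a,\xi,b\}$ have $f(z)>0$. Let $s$ be a level, possibly random, for which $(s-G(z))/t$ converges in law. By (2.1) and (3.3),

$$
\frac{Q(s)-z}{t}\le u\iff s\le G(z+tu)\iff\frac{s-G(z)}{tf(z)}+o_P(1)\le u.
$$

Lemma 3.2 gives

$$
Q(s)=z+\frac{s-G(z)}{f(z)}+o_P(t). \tag{3.5}
$$

(iii) *The mass trimmed on the left.* We show that

$$
p-F(a)=L+o_P(t),\quad\text{where}\quad (b-a)L=(C_1-a)D(a)+(b-C_1)D(b)-2C_2D(\xi). \tag{3.6}
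$$

Suppose first that $f(a)$ and $f(b)$ are both positive, and put $\kappa=1/f(a)+1/f(b)$. Fix $u$ and take $s=F(a)-tu$. Applying (3.5) at the levels $s$, $s+\gamma$ and $1/2$, and using $a+b=2\xi$, we get

$$
\begin{aligned}
Q(s)+Q(s+\gamma)-2m
&=-\frac{tu+D(a)}{f(a)}-\frac{tu+D(b)}{f(b)}+\frac{2D(\xi)}{f(\xi)}+o_P(t)\\
&=-\kappa\,(tu+L)+o_P(t).
\end{aligned}
$$

Since $A+B=2m$, the midpoint rule now reads

$$
\frac{F(a)-p}{t}\le u\iff-\frac Lt+o_P(1)\le u,
$$

and Lemma 3.2 gives (3.6).

If $f(a)=0$, then $L=D(a)$. Take $s_\pm=G(a)\pm\varepsilon t$ with $\varepsilon>0$. By (2.1) and (3.3), $(Q(s_\pm)-a)/t\to\pm\infty$ in probability. By (3.5), $Q(s_\pm+\gamma)-b$ and $m-\xi$ are $O_P(t)$. The midpoint rule gives $s_-\le p<s_+$ with probability tending to $1$, which proves (3.6). If $f(b)=0$, then $L=D(b)$, and the same argument applies with $s_\pm=G(b)-\gamma\pm\varepsilon t$, the divergent term now being $(Q(s_\pm+\gamma)-b)/t$.

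(iv) *The mean.* Write

$$
1\{A\le y\le B\}-1\{a<y\le b\}=\bigl(1\{y\le a\}-1\{y<A\}\bigr)+\bigl(1\{y\le B\}-1\{y\le b\}\bigr).
$$

Neither bracket changes sign as $y$ varies. The first vanishes unless $|y-a|\le|A-a|$, and the second unless $|y-b|\le|B-b|$. Their $G$-integrals are

$$
G(a)-p=D(a)-L+o_P(t),\qquad p+\gamma-G(b)=L-D(b)+o_P(t),
$$

both of which are $O_P(t)$. When we multiply by $y$ and integrate, (3.4) therefore allows us to replace $y$ by $a$ on the first bracket and by $b$ on the second, with error $o_P(t)$. Using the definition of $L$, we obtain

$$
\begin{aligned}
\beta\,(T(G)-T(F))&=\int_{(a,b]}y\,dD+a\,(D(a)-L)+b\,(L-D(b))+o_P(t)\\
&=\int_{(a,b]}(y-C_1)\,dD-2C_2D(\xi)+o_P(t).
\end{aligned}
$$

Let $\psi$ denote the right side of (3.1). The measure $D$ has total mass $0$ and, almost surely, no atom at $a$, $\xi$ or $b$. Hence the last line is $\int\psi\,dD+o_P(t)$. Moreover, $\int\psi\,dF=0$ by the definition of $C_3$. Thus

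$$
\beta\,(T(G)-T(F))=\int\psi\,dG+o_P(t).
$$

Under contamination the integral is $t\psi(x)$, which proves (3.1). Under sampling it is $n^{-1}\sum\psi(X_i)$, which proves (3.2). As $\psi$ is bounded and centered, the central limit theorem and (2.2) finish the proof. □

REMARK 1. Kim assumes an absolutely continuous density, positive on its support. Then $F$ is differentiable everywhere, and the two inequalities in (A) say only that the denominators in his formula are nonzero. They hold whenever $f$ is positive inside an interval carrying $F$, because $F(\xi)$ and at least one of $F(a)$, $F(b)$ lie in $(0,1)$.

Condition (A) also allows the density to jump at an end of its support, unless $a$ or $b$ falls exactly on the jump. In that event (3.1) can be false. For the standard exponential law and $\alpha=1/4$ we have $[a,b]=[0,\log4]$. Contamination at $x\in(0,\log2)$ gives $I(G)=[\log(1-t),\,b+\log(1-t)]$ for small $t$, whence $\beta\,\mathrm{IC}(x)=x-b/4-\int_0^b y\,dF$. Formula (3.1) with $f(0)=1$ has $9b/20$ in place of $b/4$.

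REMARK 2. For even $n$ one may center the trimming at the average of the two middle observations. The proof uses only the expansion $m=\xi-D(\xi)/f(\xi)+o_P(t)$ of the center. By (3.5), this holds for $Q(1/2)$ and $Q(1/2+1/n)$, and hence for their average. The limit law is unchanged.

## 4. Comparison with earlier proofs

Kim (1992) computes the influence curve by implicit differentiation of the median and the radius. He proves normality separately, through Hadamard differentiability of an implicitly defined functional and of an integral with variable limits, relying on Fernholz (1983).

The general approach to random trimming, as in Shorack (1974) and Chen and Giné (2004), passes from the behavior of the trimming fractions or trimming points to that of the mean. Step (iv) is an elementary instance of that passage, and its idea is not new. The behavior of the trimming rule must still be supplied. The derivations known to us go through the radius and linearize $F_n$ at random points, which calls for a rate of convergence and for control of the oscillation of $F_n-F$. For $\alpha=1/2$ the radius is the median absolute deviation, studied by Hall and Welsh (1985) and Mazumder and Serfling (2009). Demni, Hubert, Porzio and Rousseeuw (2026) treat its circular analogue by stochastic equicontinuity.

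Lemma 2.1 removes this part of the work. We need only consistency of the radius. The only linearization of $F_n$ is (3.3), which is a binomial variance bound at one nonrandom point. The same calculation yields the influence curve, so the limiting variance needs no separate identification.

Step (ii) is the quantile representation of Ghosh (1971), proved by his method. For a finite list, the comparison in Lemma 2.1 is programming folklore: it underlies the binary search for the $k$ entries of a sorted array nearest to a given number. The contribution here is its use in step (iii), where the trimmed fraction is handled like one more sample quantile. We have not seen that argument elsewhere.
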